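\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\en}{en}
\DeclareMathOperator{\de}{de}

\begin{document}
\begin{frontmatter}

\title{Counting the Singular Orders of Banded Toeplitz Matrices over $\F_p$ Needs Nearly Exponential Time under the Randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether a banded Toeplitz matrix over $\F_p$ is singular depends periodically on its order. For bandwidth $k$, a pass through one period gives the exact proportion of singular orders in time $p^kk^{O(1)}$. We give a conditional lower bound that nearly matches this exponent. Fix a prime $p$ and $0<\varepsilon<1$. For any numbers $L,R\ge1$ of subdiagonals and superdiagonals, with $k=L+1+R$, a randomized polynomial-time algorithm counts the satisfying assignments of a 3-CNF formula with $k^{1-\varepsilon}$ clauses from the proportions of singular orders of bands of exactly that shape. Under the randomized exponential time hypothesis, the exact proportion therefore cannot be computed in time $2^{O(k^{1-\varepsilon})}$. Under the same hypothesis, this bound also holds for counting the nonzero entries in one column of the inverse when $R=1$.
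\end{abstract}

\end{frontmatter}

\section{Introduction and preliminaries}\label{s1}

A band of \emph{shape} $(L,R)$ over $\F_p$ is a list $c_{-L},\dots,c_R$ with $c_{-L}c_R\ne0$. Its bandwidth is $k=L+1+R$. For each order $n$ it defines the matrix in Eq.~\eqref{M}, which is invertible exactly when the corresponding linear cellular automaton on $n$ cells with null boundary is reversible.
\begin{equation}\label{M}
M_n=(c_{j-i})_{0\le i,j<n},\qquad c_j=0\ \text{ for } j\notin[-L,R].
\end{equation}
The triangular case is trivial, so we assume $L,R\ge1$. After scaling, $c_R=1$. We put $f=\sum_jc_jx^{j+L}$ and $d=\deg f=k-1$. For a polynomial $h$ with $h(0)\neq0$, its period $P(h)$ is the multiplicative order of $x$ modulo $h$.

The invertibility of $M_n$ is periodic in $n$ \cite{Yang,Du}. Wang and Wang \cite{WW} extended this to determinants and inverses, in terms of $P(f)\le p^{k-1}-1$. They compute one determinant in $O(k^4)$ operations, and they describe the inverse by three blocks of size $P(f)$ at cost $O(k^5)+3kP(f)^2$. The algorithms of \cite{Du,WW2} test consecutive orders at a cost per order that is polynomial in $k$. Hence the proportion
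\[
\delta(f)=\frac{\#\{1\le n\le P(f):\det M_n=0\}}{P(f)}
\]
can be found in time $p^kk^{O(1)}$; it depends on the shape as well as on $f$. Thus these methods are polynomial in $k$ for a single order and exponential in $k$ for a whole period. We ask whether the exponential cost can be avoided.

Hardness is known for related problems. Rabin \cite{Rabin} showed that counting, modulo $p$, the zeros of a linear recurrence sequence over $\F_p$ is NP-hard. Detecting roots of sparse univariate polynomials over finite fields is also hard \cite{KS,BCR}. Two obstacles separate these results from our question. First, NP-hardness does not determine the exponent. For instance, the direct encoding of a cubic polynomial in $S$ variables as a recurrence has length up to about $S^3$, which suggests only a bound near $2^{k^{1/3}}$. Second, a band has no initial state that we are free to choose, and for $L,R\ge2$ its singularity is a determinantal condition on the recurrence.

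Our main result, Theorem~\ref{main}, removes both obstacles. For fixed $p$ and $\varepsilon$ and for every shape, it reduces counting the solutions of a 3-CNF formula with $k^{1-\varepsilon}$ clauses to computing $\delta$, in randomized polynomial time. Under the randomized exponential time hypothesis, the cost $p^kk^{O(1)}$ therefore cannot be lowered to $2^{O(k^{1-\varepsilon})}$. To our knowledge, no bound with this exponent has appeared before, even for recurrences with a free initial state.

Several tools are borrowed. Coordinatewise products are simulated by reverse multiplication-friendly embeddings \cite{CCXY,BMN}; composite embeddings with staged re-encoding appear in \cite{FIMD}. Evaluating a circuit on packed vectors through a permutation network comes from \cite{DIK,GHS}. Merging several variables into one is as in \cite{KS}. The determinantal condition is handled with Elkies's Fourier expansion \cite{Elkies}. We use standard facts on finite fields \cite{LN} without comment, and fields of a given degree are constructed by \cite{Shoup}.

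Throughout, $p$ and $0<\varepsilon<1$ are fixed, implied constants may depend on them, and $k$ is sufficiently large. Put $\chi(a)=e^{2\pi ia/p}$. A \emph{fraction} is a rational function $\theta=g/h$ over $\F_p$, taken modulo polynomials, with $h$ monic and $h(0)\ne0$. Let $\rho(\theta)$ be the coefficient of $x^{-1}$ in its expansion in powers of $1/x$. The sequence $\rho(x^n\theta)$, $n\ge0$, is the output of a linear feedback shift register (LFSR) with feedback polynomial $h$, and every periodic sequence comes from a unique fraction. If $g/h$ is reduced, we call $\deg h$ the \emph{length} and $P(h)$ the \emph{period} of $\theta$. With $\E_n$ denoting the mean over a period, define
\[
B(\theta)=\sum_{\lambda\in\F_p^*}\E_n\,\chi\big(\lambda\rho(x^n\theta)\big).
\]
The proportion of zeros in the sequence is $(1+B(\theta))/p$. If $\theta_1$ and $\theta_2$ have coprime periods, the Chinese remainder theorem gives
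\begin{equation}\label{mult}
\sum_{\mu\in\F_p^*}B(\theta_1+\mu\theta_2)=B(\theta_1)B(\theta_2).
\end{equation}

Section~\ref{s2} encodes a formula by LFSR sequences of nearly linear length. Section~\ref{s3} transfers these sequences to bands of any given shape and derives the lower bounds. Section~\ref{s4} concludes.

\section{Short LFSR sequences for counting satisfying assignments}\label{s2}

Let $\Phi$ be a formula with at most $k^{1-\varepsilon}$ clauses of exactly three literals, with repetitions allowed. We assume that every variable occurs, and write $\#\Phi$ for the number of satisfying assignments. Let $N\le k^4$ be a given positive multiple of $p(p-1)$, and fix an integer $t>20/\varepsilon$.

\subsection{A short program over one large field}

We first check the whole formula with far fewer field operations than it has clauses. The description of $\Phi$ is stored in the constants of the computation.

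\begin{definition}
A program with $\ell$ steps over a field $K$ of characteristic $p$ is a sequence $X_0,\dots,X_\ell$, where $X_0$ is the input. Each later term is a constant of $K$, a sum or product of two earlier terms, or a power $X_i^{p^j}$ of an earlier term. Some terms are marked as outputs, and an input is accepted if all outputs vanish.
\end{definition}

\begin{proposition}[\cite{Benes}]\label{route}
Every permutation of $(\mathbb{Z}/w)^t$ is a product of $2t-1$ permutations, each of which changes only one fixed coordinate. The factors can be found in time polynomial in $w^t$.
\end{proposition}
\begin{proof}
Write the points as $(a,b)$ with $a\in\mathbb{Z}/w$. Draw an edge from $b$ to $b'$ for each move $(a,b)\mapsto(a',b')$. This $w$-regular bipartite multigraph splits into perfect matchings labelled by $\mathbb{Z}/w$. Send a point whose edge has label $c$ along $(a,b)\mapsto(c,b)\mapsto(c,b')\mapsto(a',b')$. Then apply induction to the middle step, with the same sequence of coordinates for every $c$.
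\end{proof}

\begin{theorem}\label{program}
In time $k^{O(1)}$ one can construct a field $K=\F_{p^{m_0}}$, with $m_0\le k^{1-\varepsilon+o(1)}$ and $\gcd(m_0,N)=1$, and a program over $K$ with at most $k^{2/t}$ steps and four outputs that accepts exactly $\#\Phi$ inputs.
\end{theorem}
\begin{proof}
Put $w=\lceil(3k^{1-\varepsilon})^{1/t}\rceil$ and $\mathcal G=(\mathbb{Z}/w)^t$. Write $*$ for the coordinatewise product.

\emph{Vector equations.} Give each occurrence of a literal its own position in $\mathcal G$, and let $a$ be the indicator vector of the used positions. Let $\sigma$ cyclically permute the occurrences of each variable, and let $\tau$ cyclically permute the three positions of each clause. Both fix the unused positions. For $y\in\F_p^{\mathcal G}$, let $y'$ equal $1-y$ at positive literals, $y$ at negated literals, and $0$ elsewhere. Then $y'=a'*y+a''$ for constant vectors $a',a''$. Consider
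\begin{equation}\label{vec}
y*y-a*y=0,\qquad \sigma y-y=0,\qquad y'*\tau y'*\tau^2y'=0.
\end{equation}
The first equation makes $y$ Boolean at used positions and zero elsewhere. The second makes the occurrences of each variable agree. The third says that no clause has three false literals. So Eq.~\eqref{vec} has exactly $\#\Phi$ solutions.

A permutation that changes only coordinate $i$ acts as $y\mapsto\sum_{s\in\mathbb{Z}/w}a_s*S_{i,s}y$. Here $S_{i,s}$ is the cyclic shift by $s$ along axis $i$, and the $a_s$ are constant $0/1$ vectors. By Proposition~\ref{route}, the left sides of Eq.~\eqref{vec} can be computed from $y$ and constant vectors by $O(w)$ sums, coordinatewise products and axis shifts.

\emph{Encoding.} Choose distinct monic irreducible polynomials $\pi_1,\dots,\pi_w$ of degree $O(\log w)$, and let $D=O(w\log w)$ be the sum of their degrees. Choose distinct primes $m_1,\dots,m_t\in[2D,4D]$ that do not divide $N$. They exist because $D\ge w=k^{\Omega(1)}$, while $N$ has $O(\log k)$ prime factors. Represent $K_i=\F_{p^{m_i}}$ by polynomials of degree less than $m_i$.

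Let $\en_i:\F_p^w\to K_i$ send $y$ to the polynomial of degree less than $D$ that is congruent to $y_j$ modulo each $\pi_j$. Let $\de_i:K_i\to\F_p^w$ take the constant terms of the remainders modulo $\pi_1,\dots,\pi_w$. Both maps are linear, and $\de_i\en_i$ is the identity. A product of two encodings has degree less than $m_i$, so
\[
\de_i\big(\en_i(y)\en_i(z)\big)=y*z.
\]
The $m_i$ are pairwise coprime. Hence $K=K_1\otimes\dots\otimes K_t$ is a field, of degree $m_0=\prod_i m_i\le(4D)^t=k^{1-\varepsilon+o(1)}$. Identify $\F_p^{\mathcal G}$ with $(\F_p^w)^{\otimes t}$, and put $\en=\bigotimes_i\en_i$ and $\Pi=\bigotimes_i(\en_i\de_i)$. Then $\en$ is injective and $\Pi$ is a projection onto its image. Moreover,
\begin{equation}\label{prod}
\en(y*z)=\Pi\big(\en(y)\en(z)\big),
\end{equation}
because both sides are bilinear and agree on pure tensors.

\emph{Simulation.} Every $\F_p$-linear map of $K_i$ has the form $\xi\mapsto\sum_{j<m_i}b_j\xi^{p^j}$ with $b_j\in K_i$. Choose $n_i\equiv1\pmod{m_i}$ with $n_i\equiv0\pmod{m_0/m_i}$. The automorphism $\xi\mapsto\xi^{p^{n_i}}$ of $K$ acts as the Frobenius map on $K_i$ and fixes the other factors. Applying the linear map to the $i$-th tensor factor alone is therefore the map
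\[
\xi\longmapsto\sum_{j<m_i}b_j\xi^{p^{n_ij}}\qquad(\xi\in K),
\]
which takes $O(D)$ steps.

The projection $\Pi$ is a composition of $t$ such maps. On encoded vectors, a shift along axis $i$ is one such map: apply $\de_i$, the shift and $\en_i$ to the $i$-th factor. With Eq.~\eqref{prod}, every vector operation now costs $O(D)$ steps. The program outputs $\Pi X_0-X_0$, which vanishes exactly when $X_0=\en(y)$ for some $y$, and the three simulated left sides of Eq.~\eqref{vec}. It has $O(wD)\le k^{2/t}$ steps, and its constants are found by linear algebra.
\end{proof}

\subsection{From the program to LFSR sequences}

Because the program is so short, we can afford a loss that is polynomial in its number of steps.

\begin{theorem}\label{lfsr}
In time $k^{O(1)}$ one can construct an integer $J$ and a field $\F_{p^m}$, with $m\le k$ and $\gcd(m,N)=1$, that have the following property. Given a primitive element of $\F_{p^m}$, one can compute in time $k^{O(1)}$ fractions $\theta_c$, $c\in\F_p^*$, of length at most $k^{1-\varepsilon/2}$ and period dividing $(p^m-1)/(p-1)$, such that
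\begin{equation}\label{count}
\sum_{c\in\F_p^*}B(\theta_c)=\frac{(p-1)^2}{p^m-1}\big(p^J\,\#\Phi-1\big).
\end{equation}
\end{theorem}
\begin{proof}
Take the program of Theorem~\ref{program}, with $\ell$ steps. Write its steps and its four output conditions as equations $G_j(X_0,\dots,X_\ell)=0$, $1\le j\le\ell+4$. They have $\#\Phi$ common solutions. Choose a prime $V\in[3k^{2/t},6k^{2/t}]$ that does not divide $Nm_0$. Since $V\ge2\ell+5$, we may regard $G=\sum_jY_jG_j$ as a function of $V$ variables over $K$, some of them unused. Summing first over all variables other than the $X_i$ gives, for every $\lambda\in\F_p^*$,
\begin{equation}\label{expsum}
\sum_{K^V}\chi\big(\lambda\Tr_{K/\F_p}G\big)=p^J\,\#\Phi,\qquad J=m_0(V-\ell-1).
\end{equation}

Put $m=m_0V$, and choose a basis $\zeta_1,\dots,\zeta_V$ of $\F_{p^m}$ over $K$. The maps $\xi\mapsto\Tr_{\F_{p^m}/K}(\zeta_i\xi)$ give a bijection from $\F_{p^m}$ to $K^V$. Each of them is a polynomial in $\xi$ with $V$ terms, and so is each of its $p^j$-th powers. The function $G$ has at most $3V$ monomials, and each is a constant times a product of at most three such powers. Substituting and dividing by $V$, which is nonzero in $\F_p$, gives a polynomial $F(\xi)$ with at most $3V^4$ terms. It satisfies $F(0)=0$ and $\Tr_{\F_{p^m}/\F_p}F(\xi)=\Tr_{K/\F_p}G$.

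Let $\alpha$ be the $(p-1)$-th power of the primitive element. Its order is $(p^m-1)/(p-1)\equiv m\pmod{p-1}$, which is coprime to $p-1$. Thus $\F_{p^m}^*=\F_p^*\times\langle\alpha\rangle$. Let $\theta_c$ be the fraction of the sequence $\Tr_{\F_{p^m}/\F_p}F(c\alpha^n)$. Removing $\xi=0$ from Eq.~\eqref{expsum} and summing over $\lambda$ gives Eq.~\eqref{count}.

A term of $F$ with exponent $j$ contributes a sequence annihilated by the minimal polynomial of $\alpha^j$, which has degree at most $m$. So the length of $\theta_c$ is at most
\[
3V^4m=3V^5m_0\le k^{1-\varepsilon+10/t+o(1)}\le k^{1-\varepsilon/2}.
\]
The Berlekamp--Massey algorithm recovers $\theta_c$ from the first $2k$ terms.
\end{proof}

\section{Lower bounds for banded Toeplitz matrices over $\F_p$}\label{s3}

It remains to obtain $B(\theta)$ from values of $\delta$ for a prescribed shape. We first express $\delta$ through Hankel matrices of size $R$.

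\begin{definition}
For a fraction $\theta$, put $W(\theta)=(\rho(x^{i+j}\theta))_{0\le i,j<R}$. Let $\Delta(\theta)$ be the proportion of $n$ in a period for which $W(x^n\theta)$ is singular, minus $1/p$.
\end{definition}

\begin{proposition}[{\cite[Theorem 1]{Elkies}}]\label{elkies}
For a nonzero $A\in\F_p[x]$ of degree at most $2R-2$, let $\omega_j(A)$ be the number of binary forms of degree $j$, up to scalars, that divide $y^{2R-2}A(x/y)$. Put $\omega_{-1}=0$ and $\kappa(A)=p^{-R}(\omega_{R-1}(A)-\omega_{R-2}(A))$. Then
\[
\frac1p+\sum_{A\ne0}\kappa(A)\chi\big(\rho(A\theta)\big)
\]
equals $1$ if $W(\theta)$ is singular and $0$ otherwise.
\end{proposition}

\begin{proposition}[Weil; see \cite{Wan}]\label{weil}
If $\Psi$ is a nontrivial Dirichlet character of $\F_q[x]$ with a modulus of degree $s$, then $|\sum_{\beta\in\F_q}\Psi(x-\beta)|\le(s-1)\sqrt q$.
\end{proposition}

The next theorem is a form of the known reduction of $M_n$ to a matrix of fixed size \cite{Trench,Du,WW2}.

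\begin{theorem}\label{hankel}
Let $\deg h>R$. Then $W(g/h)$ is singular if and only if some nonzero polynomial $b$ with $\deg b<R$ satisfies $\deg(bg\bmod h)<\deg h-R$. Moreover, $M_n$ is singular if and only if $W(x^{n+L}/f)$ is singular. In particular, $\delta(f)=1/p+\Delta(1/f)$.
\end{theorem}
\begin{proof}
The coefficient vector of $b$ is in the kernel of $W(g/h)$ exactly when the coefficients of $x^{-1},\dots,x^{-R}$ in $bg/h$ vanish. This is the first claim.

Identify a row vector $v$ with a polynomial of degree less than $n$. Entry $j$ of $vM_n$ is the coefficient of $x^{j+L}$ in $vf$. So $vM_n=0$ exactly when $vf=a-x^{n+L}b$ with $\deg a<L$ and $\deg b<R$. If $v\neq0$, then $b\ne0$ by degrees. Conversely, a congruence $x^{n+L}b\equiv a\pmod f$ with these degree bounds and $b\ne0$ gives a nonzero quotient $v$ of degree less than $n$. Now apply the first claim.
\end{proof}

A band therefore supplies only a fraction with numerator $1$. Other numerators appear in its partial fraction decomposition, and we isolate them by averaging. For monic $u$, the linear form $v\mapsto\rho(Av/u)$ is zero exactly when $u\mid A$. Proposition~\ref{elkies} gives
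\begin{equation}\label{avg}
p^{-\deg u}\sum_{v\bmod u}\Delta(\theta+v/u)=\sum_{A\ne0,\ u\mid A}\kappa(A)\,\E_n\,\chi\big(\rho(x^nA\theta)\big).
\end{equation}

\begin{theorem}\label{transfer}
Let $f=Hu$, where $u$ is primitive of degree $r\ge2$ and $\gcd(P(H),p^r-1)=1$. Let $g$ be the inverse of $u$ modulo $H$.
\begin{enumerate}
\item[(a)] If $r>R$, then $(p^r-1)\Delta(1/f)=-\Delta(g/H)$.
\item[(b)] If $3\le R\le L$ and $\deg H=R+1$, then $(p^r-1)\Delta(1/f)=C-\gamma B(u/H)$. Here $C$ depends only on $H$ and the shape, while $\gamma=2/p$ if $L=R$ and $\gamma=1/p$ otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
The polynomials $H$ and $u$ are coprime because their periods are. Write $1/f=g/H+v_0/u$, with $v_0$ nonzero modulo $u$. Multiplication by powers of $x^{P(H)}$ fixes $g/H$ and moves $v_0$ through all nonzero residues. Hence $\Delta(g/H+v/u)=\Delta(1/f)$ for every $v\ne0$. Writing $A=ua$ in Eq.~\eqref{avg}, we get
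\begin{equation}\label{star}
(p^r-1)\Delta(1/f)+\Delta(g/H)=p^r\sum_{\substack{a\ne0\\ \deg a\le2R-2-r}}\kappa(ua)\,\E_n\,\chi\big(\rho(x^na/H)\big).
\end{equation}
Regard $a$ as a form of degree $2R-2-r$. If $r>R$, a divisor of $ua$ of degree at most $R-1$ must divide $a$, whose degree is less than $R-2$. So every $\kappa(ua)$ vanishes, which proves (a).

For (b), Theorem~\ref{hankel} says that $W(x^ng/H)$ is singular exactly when $bx^ng$ is constant modulo $H$ for some nonzero $b$ of degree less than $R$. The constant is nonzero because $x^ng$ is a unit. So the condition is $\deg(x^{-n}u\bmod H)<R$, that is, $\rho((x^{-n}u\bmod H)/H)=0$. Averaging over $n$ gives $\Delta(g/H)=B(u/H)/p$.

Here $r=L-1$, and there are three possibilities for the right side of Eq.~\eqref{star}.
\begin{itemize}
\item If $L\ge R+2$, it is zero, as in (a).
\item If $L=R+1$, the form $a$ has degree $R-2$ and $\kappa(ua)=-p^{-R}$. So the right side does not depend on $u$.
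\item If $L=R$, both $u$ and $a$ have degree $R-1$. The divisors of $ua$ of degree $R-2$ are those of $a$. Also $\omega_{R-1}(ua)=2$, except that it is $1$ when $a\in\F_p^*u$. So the right side is a quantity independent of $u$, minus $B(u/H)/p$.
\end{itemize}
In each case (b) follows.
\end{proof}

\begin{example}
Over $\F_2$, take $H=x^2+x+1$ and $u=x^3+x+1$. Then $f=x^5+x^4+1$ and $P(f)=21$. For $R=1$ we have $\Delta(g/H)=-1/6$, so shape $(4,1)$ has $11$ singular orders per period. For $R=2$ we have $\Delta(g/H)=-1/2$, so shape $(3,2)$ has $12$.
\end{example}

To use Theorem~\ref{transfer}, we need primitive polynomials with prescribed residues. They can be found without factoring $p^r-1$. Let $\nu(n)$ be the number of distinct prime factors of $n$, and recall that $2^{\nu(n)}\le n^{o(1)}$.

\begin{theorem}\label{sample}
Let $h,q$ be coprime monic polynomials with nonzero constant terms. Suppose that either $q=1$, or $q$ is irreducible with $P(q)=(p^{\deg q}-1)/(p-1)$. Let $k/3\le r\le k$, $\deg h\le r/4$ and $\deg hq\le k$, and let $a$ be a unit modulo $hq$. In time $k^{O(1)}$, with probability at least $1-k^{-3}$, one can find a primitive polynomial $u$ of degree $r$ such that
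\begin{equation}\label{coset}
u\equiv a\pmod h,\qquad u\equiv x^ja\pmod q\quad\text{for some }j.
\end{equation}
With the same time and probability, one can find a primitive element of a given field of degree at most $k$.
\end{theorem}
\begin{proof}
Eq.~\eqref{coset} describes a coset of a subgroup of index $I\le p^{\deg h+1}$ in the units modulo $hq$. Let $\psi$ be a character of these units, and let $\psi'$ be a character of $\F_{p^r}^*$. Then $b\mapsto\psi'(b(0))\psi(\mathrm{Norm}\,b)$ is a Dirichlet character of $\F_{p^r}[x]$ modulo $xhq$. The norm is surjective on units modulo $hq$. Indeed, it is surjective modulo each irreducible factor, and this lifts to powers of the factor by surjectivity of the trace. So the character is nontrivial unless both $\psi$ and $\psi'$ are trivial.

The norm of $x-\beta$ is the characteristic polynomial of $\beta$. Let $s$ divide $Q=p^r-1$. By orthogonality and Proposition~\ref{weil}, the number of $s$-th powers $\beta\in\F_{p^r}^*$ whose characteristic polynomial satisfies Eq.~\eqref{coset} is
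\begin{equation}\label{powers}
p^r/(sI)+O(kp^{r/2}).
\end{equation}
By inclusion and exclusion, the number of primitive $\beta$ with this property is
\[
\frac{\varphi(Q)}{Q}\cdot\frac{p^r}{I}+O\big(2^{\nu(Q)}kp^{r/2}\big)=\Omega\Big(\frac{p^r}{kI}\Big).
\]
Here we used $\varphi(Q)/Q\ge1/(\nu(Q)+1)$, $\nu(Q)=O(k)$ and $I\le p^{r/4+1}$.

Choose a monic $u\equiv a\pmod h$ of degree $r$ uniformly at random. Accept it if it is irreducible, if $(u/a)^{P(q)}\equiv1\pmod q$, and if $x^{Q/s}\not\equiv1\pmod u$ for every prime $s\le k^6$ dividing $Q$. A trial is accepted with probability $\Omega(k^{-2})$, so $k^3$ trials fail only with exponentially small probability. The roots of an accepted nonprimitive polynomial are $s$-th powers for one of the $O(k)$ primes $s>k^6$ dividing $Q$. By Eq.~\eqref{powers} there are $O(p^r/(k^5I))$ such roots. Each accepted polynomial has $r$ roots, so the first one accepted is nonprimitive with probability $O(k^{-4})$.

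For the last claim, apply the same test to random nonzero field elements. The $s$-th powers then have proportion exactly $1/s$, and the same estimates hold.
\end{proof}

We now treat all shapes. Transposition reverses the band and preserves the singular orders, so we may assume $R\le L$. Put
\[
N=6p(p-1)\,R\,(L-1)\max(R-2,1)\le k^4.
\]

\begin{theorem}\label{shapes}
Let $m\le k$ be coprime to $N$. Let $\theta$ be a fraction of length at most $k^{1-\varepsilon/2}$ whose period divides $(p^m-1)/(p-1)$. Given $m$ and $\theta$, one can compute $B(\theta)$ in time $k^{O(1)}$, with probability $1-o(1)$, from $O(k^2)$ values $\delta(f)$ for bands of shape $(L,R)$.
\end{theorem}
\begin{proof}
We make three preparations and then distinguish three ranges of $R$.

\emph{Padding.} The denominator of $\theta$ is squarefree, since its period is coprime to $p$. Let $h_0$ be this denominator with any factor $x-1$ removed. We will choose an integer $e\in[2,k/(100p^3)]$ such that $e-1$ is not a power of $p$. Put
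\[
\eta=\frac1{(x-1)^e},\qquad h=h_0(x-1)^e,\qquad\text{so that}\quad\deg h\le\frac{d}{50p^3}.
\]
For $\lambda,\mu\in\F_p^*$ and $c\in\F_p$, the fraction $\lambda\theta+\mu\eta+c/(x-1)$ has reduced denominator exactly $h$. We have $\rho(x^n\eta)=\binom n{e-1}$. By Lucas's theorem, the nonzero terms of this sequence have proportion $\prod_i(1-e_i/p)$, where the $e_i$ are the base-$p$ digits of $e-1$. This proportion is less than $1-1/p$. Hence $B(\eta)$ is a known nonzero number. By Eq.~\eqref{mult}, the values $B(\theta+\mu\eta)$, $\mu\in\F_p^*$, determine $B(\theta)$.

\emph{Choice of $e$.} In each case below we forbid, for each prime dividing $mN$, at most four residue classes of $e$, and never all classes. By inclusion and exclusion, the number of remaining $e$ in the interval is at least
\[
\Omega(k)\,5^{-\nu(mN)}-5^{\nu(mN)}=k^{1-o(1)}.
\]
Only $O(\log k)$ of them have $e-1$ a power of $p$. So a suitable $e$ exists and can be found by search.

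\emph{Periods.} Say that an integer has \emph{type $n$} if it divides $p^n-1$ and is coprime to $p-1$. If $\gcd(n,r)=1$, such an integer is coprime to $p^r-1$, because $\gcd(p^n-1,p^r-1)=p-1$. The period $P(h)$ is a power of $p$ times an integer of type $m$.

For $3\le n\le k$, let $I_n$ be the largest divisor of $p^n-1$ whose prime factors all divide $p-1$. Lifting the exponent shows that $I_n\mid n(p^2-1)$, and $I_n=p-1$ if $\gcd(n,p-1)=1$. Choose a primitive element $\beta_n$ of $\F_{p^n}$, and let $q_n$ be the minimal polynomial of $\beta_n^{I_n}$. Then $P(q_n)=(p^n-1)/I_n$ has type $n$. Also $\deg q_n=n$. This is clear for $p=2$. For odd $p$, Zsigmondy's theorem \cite{Zs} gives a prime that divides $p^n-1$ but no $p^i-1$ with $1\le i<n$, and this prime divides $P(q_n)$.

\medskip
\noindent\textbf{Case 1: $R\le4$.} Choose $e$ so that $r=d-p^3\deg h$ is coprime to $m$. Since $p\nmid m$, this forbids one class for each prime factor of $m$. Let $\theta_1=\theta+\mu\eta$, and put $\theta_2(x)=x^{p^3-1}\theta_1(x^{p^3})$. Its reduced denominator is $H=h^{p^3}$. Its sequence is that of $\theta_1$ with $p^3-1$ zeros inserted after each term.

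Since $2R-1<p^3$, the matrix $W(x^n\theta_2)$ has at most one nonzero antidiagonal. It is invertible exactly when the main antidiagonal is nonzero. Hence
\[
\Delta(\theta_2)=1-\frac1p-\frac1{p^3}\Big(1-\frac{1+B(\theta_1)}p\Big).
\]
Write $\theta_2=g/H$. We have $\deg H\le d/5$, so $\deg H\le r/4$ and $r>R$. Also $\gcd(P(H),p^r-1)=1$. Theorem~\ref{sample} with $q=1$ gives a primitive $u\equiv g^{-1}\pmod H$ of degree $r$. By Theorem~\ref{transfer}(a), $\delta(Hu)$ determines $\Delta(\theta_2)$, and hence $B(\theta+\mu\eta)$.

\medskip
\noindent\textbf{Case 2: $5\le R\le d/20$.} Put $A_0=q_Rq_{R-2}$. Since $m$ is coprime to $R(R-2)$, the periods $P(h)$ and $P(A_0)$ are coprime, and so are $h$ and $A_0$. Let $\theta_1$ be the fraction with denominator $h$ such that $A_0\theta_1=\theta+\mu\eta$. The divisors of $A_0$ have degrees $0$, $R-2$, $R$ and $2R-2$, so $\kappa(A_0)=-p^{-R}$. In Eq.~\eqref{avg} with $u=A_0$, only the scalar multiples of $A_0$ remain. Therefore
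\begin{equation}\label{isolate}
p^{-(2R-2)}\sum_{v_1\bmod q_R}\ \sum_{v_2\bmod q_{R-2}}\Delta\Big(\theta_1+\frac{v_1}{q_R}+\frac{v_2}{q_{R-2}}\Big)=-p^{-R}B(\theta+\mu\eta).
\end{equation}

Only $O(k^2)$ of these terms need to be evaluated. Put $s=\gcd(P(q_R),P(q_{R-2}))$, a divisor of $p^2-1$. Multiplying the argument of $\Delta$ by a power of $x^{P(h)P(q_{R-2})}$ preserves $\Delta$ and changes only $v_1$. Modulo $q_R$, these powers form the subgroup of index $sI_R=O(k)$ in $\F_{p^R}^*$. So it suffices to take $v_1=0$ and $v_1=\beta_R^j$ for $0\le j<sI_R$, and to weight each of the latter by the size of this subgroup. The same applies to $v_2$.

Each term is $\Delta(g/H)$ for a reduced fraction with $H$ equal to $hq_Rq_{R-2}$, $hq_R$, $hq_{R-2}$ or $h$. Put $r_0=d-\deg h-(2R-2)$. The corresponding values of $r=d-\deg H$ are
\[
r_0,\qquad r_0+R-2,\qquad r_0+R,\qquad r_0+2R-2.
\]
Choose $e$ so that all four are coprime to $m$, the first and second are coprime to $R$, and the first and third are coprime to $R-2$. A prime factor of $m$ is at least $5$ and has at most four forbidden classes. An odd prime factor of $R(R-2)$ has two. If $R$ is even, the prime $2$ has one. So the choice is possible, and it gives $\gcd(P(H),p^r-1)=1$ for all four $H$. Again $\deg H\le d/5$. As in Case 1, each required term of Eq.~\eqref{isolate} follows from one value of $\delta$.

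\medskip
\noindent\textbf{Case 3: $R>d/20$.} Choose $e$ so that $n=R+1-\deg h$ is coprime to $(p-1)m(L-1)$. This forbids one class per prime. Put $q=q_n$, $H=hq$ and $r=L-1$. Then $\deg H=R+1$ and $\gcd(P(H),p^r-1)=1$. The fractions $\theta$, $\eta$ and $1/q$ have pairwise coprime periods. Also $P(q)=(p^n-1)/(p-1)$, and the units modulo $q$ form the group $\F_p^*\times\langle x\rangle$. It follows that $B(1/q)=-(p-1)/(p^n-1)\ne0$.

For $\lambda,\mu\in\F_p^*$ and $c\in\F_p$, write
\[
\lambda\theta+\mu\eta+\frac c{x-1}+\frac1q=\frac aH,
\]
where $a$ is a unit modulo $H$. Since $r\ge d/2-1$, Theorem~\ref{sample} gives a primitive $u$ of degree $r$ that satisfies Eq.~\eqref{coset}. As $P(h)$ and $P(q)$ are coprime, $u$ is congruent modulo $H$ to $a$ times a power of $x$. Thus $B(u/H)=B(a/H)$. By Theorem~\ref{transfer}(b), $\delta(Hu)$ gives the number
\[
Z(\lambda,\mu,c)=C-\gamma B(a/H),
\]
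with the same $C$ for all $\lambda,\mu,c$. The summand $c/(x-1)$ adds the constant $c$ to the sequence, so $B(a/H)$ has mean zero over $c$. The mean of $Z$ over $c$ is therefore $C$. Two applications of Eq.~\eqref{mult} now give
\[
\sum_{\lambda,\mu\in\F_p^*}\big(C-Z(\lambda,\mu,0)\big)=\gamma\,B(1/q)\,B(\eta)\,B(\theta),
\]
which determines $B(\theta)$.

\medskip
In every case $f=Hu$ is monic of degree $L+R$ with $f(0)\ne0$, so it defines a band of shape $(L,R)$. We use Theorem~\ref{sample} $O(k^2)$ times, so the total failure probability is $O(1/k)$.
\end{proof}

\begin{theorem}\label{main}
Fix a prime $p$ and $0<\varepsilon<1$. There is a randomized algorithm that takes integers $L,R\ge1$ and a 3-CNF formula $\Phi$ with at most $k^{1-\varepsilon}$ clauses, where $k=L+1+R$, and returns $\#\Phi$ with probability at least $2/3$. It runs in time $k^{O(1)}$ and asks for the exact values $\delta(f)$ of $O(k^2)$ bands over $\F_p$, all of shape $(L,R)$.
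\end{theorem}
\begin{proof}
Bounded $k$ is handled by enumeration. For large $k$ there are four steps.
\begin{enumerate}
\item Construct $J$ and $\F_{p^m}$ by Theorem~\ref{lfsr}, with $N$ as above.
\item Find a primitive element by Theorem~\ref{sample}, and compute the $p-1$ fractions $\theta_c$.
\item Compute each $B(\theta_c)$ by Theorem~\ref{shapes}.
\item Solve Eq.~\eqref{count} for $\#\Phi$.
\end{enumerate}
All steps succeed with probability $1-o(1)$.
\end{proof}

The \emph{randomized exponential time hypothesis} states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. By the sparsification lemma \cite{IPZ}, it excludes time $2^{o(S)}$ for formulas with $S$ clauses.

\begin{corollary}\label{eth}
Assume the randomized exponential time hypothesis. Fix a prime $p$, a number $0<\varepsilon<1$, and an integer function $R(k)\in[1,k-2]$ computable in time $k^{O(1)}$. No bounded-error randomized algorithm computes $\delta(f)$ exactly, for all $k$ and all bands over $\F_p$ of shape $(k-1-R(k),R(k))$, in time $2^{O(k^{1-\varepsilon})}$.
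\end{corollary}
\begin{proof}
Suppose such an algorithm exists, and reduce its error by repetition. For a formula with $S$ clauses, take $k=\lceil S^{1/(1-\varepsilon/2)}\rceil$ and apply Theorem~\ref{main} with $\varepsilon/2$. This decides satisfiability in time
\[
k^{O(1)}\,2^{O(S^{(1-\varepsilon)/(1-\varepsilon/2)})}=2^{o(S)}.\qedhere
\]
\end{proof}

\begin{corollary}\label{inverse}
Under the same hypothesis, fix $p$ and $0<\varepsilon<1$. Consider the inputs that consist of a band over $\F_p$ with $R=1$ and an order $n$ with $O(k^2)$ binary digits for which $M_n$ is invertible. No bounded-error randomized algorithm counts the nonzero entries in the last column of $M_n^{-1}$ in time $2^{O(k^{1-\varepsilon})}$.
\end{corollary}
\begin{proof}
The number $n=p^k\prod_{i=1}^{k-1}(p^i-1)$ is a multiple of $P(f)$ and has $O(k^2)$ digits. Put $s_j=\rho(x^{j+L}/f)$. Then $s_j=0$ for $-L\le j<0$ and $s_0=s_n=1$. Also $\sum_jc_js_{i+j}=0$ for $i\ge0$. By Theorem~\ref{hankel}, $M_n$ is invertible, and the recurrence gives
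\[
M_n(s_0,\dots,s_{n-1})^{T}=(0,\dots,0,-1)^{T}.
\]
So the last column of $M_n^{-1}$ is $-(s_0,\dots,s_{n-1})^T$. It has $n(1-\delta(f))$ nonzero entries, and Corollary~\ref{eth} applies.
\end{proof}

\section{Conclusion}\label{s4}

Periodicity gives the proportion of singular orders in time $2^{O(k)}$ over a fixed prime field. Under the randomized exponential time hypothesis, the exponent $k$ cannot be replaced by $k^{1-\varepsilon}$. This holds for Hessenberg bands, for bands with equally many diagonals on both sides, and for the shapes in between. The three blocks of \cite{WW} allow the nonzero entries of a column of the inverse to be counted in time $2^{O(k)}$ for the orders in Corollary~\ref{inverse}. Under the same hypothesis, no other representation can be both built and used for that count in time $2^{O(k^{1-\varepsilon})}$.

These bounds concern exact values; sampling random orders estimates $\delta(f)$ to any fixed additive error in polynomial time. We have not determined whether time $2^{o(k)}$ is possible, or whether the lower bound persists for symmetric bands.

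\end{document}
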